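# Four Labeling Functions Are Necessary and Sufficient for Structured Prediction with Unknown Linear Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Weak supervision (WS) replaces true labels with the outputs of several labeling functions (LFs) of unknown quality. In classification, three conditionally independent LFs are enough to learn at the clean-label rate. Existing guarantees for structured prediction reuse this principle, either by enumerating the labels that can occur or by treating each coordinate separately.

We allow an arbitrary distribution over exponentially many labels, with noise that acts on an embedding through an unknown, well-conditioned linear map. If one LF is better than chance on every part of the label, the number of LFs needed is exactly four. With four, semidefinite programming produces pseudolabels that achieve clean-label generalization rates, with constants independent of the label distribution. With three, consistent learning is impossible even for two-bit labels. For one-hot embeddings of dimension $d$, unknown noise costs $\sqrt{d/n}$, which is optimal up to logarithmic factors. We also show that four LFs identify the noise rates of the exponential label model on every compact Riemannian manifold.

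## 1 Introduction

Weak supervision trains a model without ground truth. A user collects several cheap, noisy sources, a label model infers their noise from how they agree, and an end model is trained on the resulting pseudolabels [RSW+16]. For classification, the theory rests on the fact that three conditionally independent sources determine their own noise [Kru77, AHK12, FCS+20].

In structured prediction the label is a graph, a sequence or a ranking. No label need appear twice, and an LF may almost never be entirely right. Its error in one position may also depend on the truth in other positions.

Vishwakarma, Roberts and Sala [VRS22] asked whether WS keeps its generalization guarantees in this setting. For finite spaces, they treat each label as a mixture component and apply tensor decomposition. Their analysis requires the number $k$ of labels with positive probability to be at most the embedding dimension $d$. Their parameter bound also contains a term $\tilde O(\sqrt k/d)$ that does not vanish with more data. The earlier guarantee for rankings in [SLV+22] allows two possible true labels, with known probabilities. The central case was therefore left open: **can weak supervision match clean-label rates when the true label has an arbitrary distribution over an exponentially large set?**

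Recovering the mixture cannot work in general. Suppose $P(\lambda\mid y)=2^{-N}(1+\langle\lambda,y\rangle/N)$ on $\{\pm1\}^N$. Then $m$ independent LFs reveal only the moments of $Y$ up to order $m$, so the label distribution is not identifiable when $N>m$.

We instead learn *decoders*: functions of an LF's output whose conditional means are the parts of the true label. These are the loss corrections of [NDRT13], found without knowing the noise. The main step is an identity for four LFs that turns the unobservable error of a decoder into a convex function of observable moments.

The closest algorithmic work is that of Jaffe et al. [JWC+18], who use Boolean constraints to learn dependent binary latent variables from third moments. They need no better-than-chance source, but they assume a nondegenerate latent distribution and take exponential time in general. Semidefinite programs for Boolean factors also appear in [KT21], and our program is related to the one used to find local optima of cubics in [AZ22]. Our last step combines three decoders through a polynomial whose bias is a product of their errors. That device is known from the study of hidden variables with proxies [ES26, GGSO26].

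**Contributions:**

- A polynomial-time label model for four LFs, with pseudolabel bias $O(n^{-1/2})$ uniformly over all label distributions (Theorem 1).
- Clean-label generalization rates, including the $O(n^{-1/4})$ kernel rate sought in [VRS22], with no residual term (Theorem 2).
- A proof that three LFs do not suffice, and a nearly matching lower bound on the rate (Theorems 3 and 4).
- Consistent noise rate recovery on compact Riemannian manifolds of arbitrary curvature (Theorem 5).

## 2 Background and Problem Setup

### 2.1 Structured Prediction

A label $y$ in the finite set $\mathcal Y$ has $N$ *parts* $y_p\in[q]$, where $q\ge2$. The loss and risk are
$$\ell(z,y)=\frac1N\sum_{p=1}^N\ell_p(z,y_p),\quad \ell_p\in[0,1],\qquad R(f)=\mathbb E\,\ell(f(X),Y).$$
This covers the following cases.

- Graphs, label sets and sequences under Hamming loss. The parts are edges or positions.
- Rankings under Kendall loss. The parts are pairwise comparisons.
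- Any finite metric space of diameter at most one under $d_{\mathcal Y}^2$. Here $N=1$ and $q=|\mathcal Y|$.

Given clean labels, the kernel estimator of [CRR16] has excess risk $O(n^{-1/4})$ when the conditional part probabilities lie in its reproducing kernel Hilbert space (RKHS).

### 2.2 Weak Supervision

We observe i.i.d. copies of $(X,\lambda_1,\dots,\lambda_4)$ and never observe $Y$. Each $\lambda_a$ may be a single source or a bundle of dependent sources. For independent LFs, the label model of [SLV+22, VRS22] is
$$P(\lambda_a\mid Y=y)\propto\exp\big(-\theta_a d^2_{\mathcal Y}(\lambda_a,y)\big),\qquad\theta_a>0. \tag{1}$$
This will be one of our examples. Our general model restricts only conditional means, and it lets the noise depend on $X$ and on hidden variables.

## 3 Noise Recovery in Finite Label Spaces

**Roadmap.** We treat each part separately, so we fix $p$ and drop it from the notation. We first embed three LFs and take a vote from the fourth. We then learn decoders by convex programming and combine them into a pseudolabel.

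### 3.1 Embeddings and Assumptions

For $a=1,2,3$, the user chooses an embedding $\phi_a=\phi_a(X,\lambda_a)\in\mathbb R^d$ with $\|\phi_a\|\le1$. The norm is either $\ell_\infty$ or $\ell_1$. Its dual is $\|\cdot\|_*$, and matrices carry the induced operator norm. We require a known $w_0$ with $\|w_0\|_*\le1$ and $\langle w_0,\phi_a\rangle=1$. A constant coordinate provides this for $\ell_\infty$, and a one-hot encoding provides it for $\ell_1$.

The fourth LF casts a one-hot vote $v\in\mathbb R^q$ for the part. Let $s_c=\mathbf 1\{Y_p=c\}$.

**Assumption 1 (Independence).** The LFs are independent given a latent variable $Z$ that determines $(X,Y)$.

Write $\psi_a=\mathbb E[\phi_a\mid Z]$ and $\mu=\mathbb E[v\mid Z]$.

**Assumption 2 (Linear noise).** For a known $L\ge1$, the following hold almost surely for $a,b\in\{1,2,3\}$.

(i) There are unknown matrices $T_{ab}$ with $\psi_a=T_{ab}\psi_b$ and $\|T_{ab}\|\le L$.

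(ii) There are unknown vectors $w^*_{ca}$ with $\langle w^*_{ca},\psi_a\rangle=s_c$, $\|w^*_{ca}\|_*\le L$ and $\sum_cw^*_{ca}=w_0$.

**Assumption 3 (One LF is better than chance).** For some $\gamma\in(0,1]$, almost surely $\mu_{Y_p}\ge\mu_c+\gamma$ for all $c\ne Y_p$.

The basic instance of Assumption 2 is $\psi_a=A_a\phi(Y)$, where the $A_a$ are unknown invertible matrices and the part indicators are linear in the label embedding $\phi(Y)$. Multi-view mixtures with linearly independent means are also covered. The noise of the fourth LF need not be linear, and the first three LFs need not be accurate.

### 3.2 An Invariant for Four Labeling Functions

To see the idea, code a binary part as $s\in\{\pm1\}$ and suppose the LFs are identically distributed. Let $\mu$ be the conditional mean of a $\pm1$ vote, so that $|\mu|=\mu s\ge\gamma$. If $g$ is the conditional mean of a candidate decoder, then
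$$\mathbb E\big[|\mu|(g-s)^2\big]=\mathbb E\big[\mu s(g^2-1)\big]-2\,\mathbb E[\mu g]+2\,\mathbb E|\mu| .$$
The last term is constant and the middle term is observable. The first term involves four conditional means, and we take one from each LF. Although $s$ is unknown, it is the conditional mean of *some* decoder of the third LF. Maximizing over those decoders gives an observable upper bound that is tight at $g=s$. A semidefinite lift of $g^2$ makes this bound convex.

The algorithm uses a convex set $\mathcal G$ of $d\times d$ matrices.

- For $\ell_\infty$ embeddings, $\mathcal G=\{G:\sum_{ij}|G_{ij}|\le1\}$.
- For $\ell_1$ embeddings, $\mathcal G=\{(\langle x_i,x'_j\rangle)_{ij}:\|x_i\|_2,\|x'_j\|_2\le1\}$.

Both sets have semidefinite descriptions. With $\mathcal U=\{uu'^\top:\|u\|_*,\|u'\|_*\le1\}$, both satisfy
$$\mathcal U\subseteq\mathcal G\subseteq2\operatorname{conv}\mathcal U. \tag{2}$$
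In the second case this is Grothendieck's inequality, whose real constant is below $2$ [Kri79]. We write $\hat{\mathbb E}$ for the average over $n$ samples.

**Algorithm 1 (Pseudolabel construction).**

*Step 1: Estimate second moments.* For $a\ne b$, put $\hat\Sigma_{ab}=\hat{\mathbb E}[\phi_a\phi_b^\top]$. For each $a$, let $b,b'$ be the other two indices and compute
$$\hat T_a\in\arg\min_{\|T\|\le L}\max_{G\in\mathcal G}\hat{\mathbb E}\big[(\phi_a-T\phi_b)^\top G\phi_{b'}\big],\qquad \hat\Sigma_{aa}=\hat{\mathbb E}\big[\phi_a(\hat T_a\phi_b)^\top\big].$$

*Step 2: Learn decoders.* For each $c\in[q]$, the variables are $w_c=(w_{c1},w_{c2},w_{c3})\in\mathbb R^{3d}$ and a symmetric matrix $G^c$ with $d\times d$ blocks $G^c_{ab}$. The constraints are
$$\|w_{ca}\|_*\le L,\qquad\sum_cw_{ca}=w_0,\qquad G^c_{ab}\in L^2\mathcal G,\qquad G^c\succeq w_cw_c^\top .$$
Put $h_{ca}=\langle w_{ca},\phi_a\rangle$, $\bar h_c=(h_{c1}+h_{c2})/2$ and $B_c=\phi_1^\top G^c_{12}\phi_2-\bar h_c$. Minimize
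$$\begin{aligned}\hat\Omega={}&-\sum_c\hat{\mathbb E}[v_c\bar h_c]+4L\sum_{c,c'}\big\|\hat{\mathbb E}[v_{c'}B_c\phi_3]\big\|\\&+\sum_c\sum_{a<b}\Big(\langle G^c_{aa},\hat\Sigma_{aa}\rangle+\langle G^c_{bb},\hat\Sigma_{bb}\rangle-2\langle G^c_{ab},\hat\Sigma_{ab}\rangle\Big).\end{aligned}$$

*Step 3: Form pseudolabels.* On a new point, output
$$\tilde y_c=h_{c1}h_{c2}+h_{c1}h_{c3}+h_{c2}h_{c3}-2h_{c1}h_{c2}h_{c3}.$$

Step 1 is a version of the view transformation used in spectral methods [AHK12]. It avoids inverting a moment matrix, since that matrix may be singular. Step 3 is the multilinear extension of majority vote, and its output may have negative entries.

Let $D=\log(2qd)$ for $\ell_\infty$ embeddings and $D=d+\log q$ for $\ell_1$ embeddings. Throughout, $C$ denotes an absolute constant.

**Theorem 1.** *Under Assumptions 1–3, Algorithm 1 runs in time polynomial in $n,d,q,L$, and $|\tilde y_c|\le5L^3$. Its bias on a fresh point,*
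$$\beta=\mathbb E_Z\sum_c\big|\mathbb E[\tilde y_c\mid Z]-s_c\big|,$$
*satisfies*
$$\mathbb E\beta\le\epsilon_n:=\frac{Cq^2L^5}{\gamma}\sqrt{\frac Dn},$$
*where the expectation is over the training sample.*

The bound involves no support size, minimum class probability or eigenvalue of the label covariance. Because the bias is measured conditionally on $Z$, the same pseudolabels serve every end model.

### 3.3 Examples

**Corollary 1.** *With conditionally independent LFs, the assumptions hold in each case below, for every distribution of $(X,Y)$.*

*(a) Graphs and label sets with cross-talk. Let $\mathcal Y=\{\pm1\}^N$ and $\mathbb E[\lambda_a\mid Z]=A_aY+b_a$, with $A_a,b_a$ unknown. Suppose $\gamma\le y_p(A_ay+b_a)_p\le1$ for all $a,p,y$. Then $\epsilon_n=O(\gamma^{-6}\sqrt{\log(2N)/n})$.*

*(b) Rankings of $\rho$ items. Let the LFs follow the Mallows model, that is, (1) with $d^2_{\mathcal Y}$ the number of discordant pairs. If the unknown parameters satisfy $\theta_a\ge\theta_0>0$, then $L$ and $\gamma$ depend only on $\theta_0$, and $\epsilon_n=O_{\theta_0}(\rho/\sqrt n)$.*

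*(c) Any finite metric space. Under (1), $\epsilon_n=O_{\mathcal Y,\theta}(n^{-1/2})$ whenever $\theta_1,\theta_2,\theta_3$ avoid a finite set that depends only on $\mathcal Y$.*

*(d) Repeated annotation with arbitrary noise. Let the first three LFs have the same law given $Z$, and let Assumption 3 hold. Suppose a list of $J$ candidate decoders $h(X,\lambda)\in[-L_0,L_0]^q$, with $L_0\ge1$, contains one with conditional mean $s$. Then $L=qL_0$ and $D=O(\log(qJ))$.*

In (a), the sample size grows as $\log\log|\mathcal Y|$, although each LF has $N^2+N$ unknown parameters. In (b), all $\rho!$ rankings may occur. In (d), any noise that can be corrected when known can also be corrected when unknown, at a cost logarithmic in the number of candidates.

## 4 Generalization Error for Structured Prediction

### 4.1 Prediction with Pseudolabels

Run Algorithm 1 on every part, and use it to label $n$ further points. For point $i$, define
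$$\tilde\ell_i(z)=\frac1N\sum_{p,c}\tilde y_{pc,i}\,\ell_p(z,c).$$
We consider two end models. The first, $\hat f_{\rm ERM}$, minimizes $\sum_i\tilde\ell_i(f(x_i))$ over a class $\mathcal F$. The second is the estimator of [CRR16] with this loss:
$$\hat f_{\rm ker}(x)\in\arg\min_{z\in\mathcal Y}\sum_i\alpha_i(x)\tilde\ell_i(z),\qquad\alpha(x)=(\mathbf K+\sqrt n\,\mathbf I)^{-1}\mathbf K_x .$$
Here $\mathbf K_{ij}=k(x_i,x_j)$ and $(\mathbf K_x)_i=k(x,x_i)$, for a positive definite kernel with $k(x,x)\le1$. Both optimization problems have the same form as with clean labels.

### 4.2 Bounding the Generalization Error

With independent uniform signs $\sigma_i$, define the Rademacher complexity
$$\mathfrak R_n(\mathcal F)=\max_{p,c}\ \mathbb E\sup_{f\in\mathcal F}\frac1n\sum_i\sigma_i\,\ell_p(f(X_i),c).$$

**Theorem 2.** *Let Assumptions 1–3 hold for every part.*

*(a) For every class $\mathcal F$,*
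$$\mathbb ER(\hat f_{\rm ERM})-\inf_{f\in\mathcal F}R(f)\le10qL^3\,\mathfrak R_n(\mathcal F)+2\epsilon_n .$$

*(b) Suppose each function $x\mapsto P(Y_p=c\mid X=x)$ has RKHS norm at most $H$. With $R^*$ the Bayes risk,*
$$\mathbb ER(\hat f_{\rm ker})-R^*\le Cq(H+L^3)n^{-1/4}+C\sqrt{qL^3\epsilon_n}=O(n^{-1/4}).$$

**Implications and Tradeoffs.** In each bound, the first term is the usual clean-label bound up to a factor $O(L^3)$. The second term is the price of not knowing the noise, and it does not depend on the end model. Part (b) answers the question of [VRS22] for finite label spaces under Assumptions 1–3. It needs no restriction on the prior and no strong convexity, but it uses one more independent LF.

## 5 Lower Bounds

The extra LF is unavoidable.

**Theorem 3 (Three LFs do not suffice).** *There are two models as in Corollary 1(a), with $N=2$, $\gamma=1/9$ and identically distributed LFs, such that the following holds. Every learner that sees only three LFs has expected excess Hamming risk at least $1/396$ in one of them, for every $n$.*

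Three LFs can still suffice in special cases, such as classification with invertible confusion matrices. Theorem 3 shows that this principle does not extend to structured labels. The next result shows that the dependence on $d$ is also real.

**Theorem 4 (The price of unknown noise).** *Take $N=1$, $q=2$, $L=4$, $\gamma=1/4$, constant $X$, and one-hot embeddings of even dimension $d\ge C$. For $n\ge d$, every learner has expected excess risk at least*
$$\frac{1}{C\log^2d}\sqrt{\frac dn}$$
*in some model satisfying Assumptions 1–3.*

For these models, Theorem 2(a) gives $O(\sqrt{d/n})$, while clean labels give $O(1/\sqrt n)$.

Finally, it is not enough that each LF has its own decoder.

**Proposition 1.** *Suppose Assumption 2(i) is dropped. For every $m$, there are two models with $m$ conditionally independent LFs, each having a decoder with $L=2$ and a vote with $\gamma=2/5$, such that every learner has expected excess risk at least $4^{-m}/6$ in one of them.*

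## 6 Manifold-Valued Label Spaces: Noise Recovery

The invariant in [VRS22] comes from the law of cosines in constant curvature, and general manifolds are left there as an open direction. With four LFs, we can instead use the identity $|\nabla d_{\mathcal Y}^2|^2=4d_{\mathcal Y}^2$, which holds almost everywhere on every complete Riemannian manifold.

**Theorem 5.** *Let $\mathcal Y$ be a compact connected Riemannian manifold of positive dimension, without boundary. Let four conditionally independent LFs have densities (1) with respect to volume, and let $Y$ have any distribution. Then the joint law of the LFs determines $\theta$. If $\theta$ lies in a known compact subset of $(0,\infty)^4$, it has a strongly consistent estimator.*

The proof gives a closed formula for $\theta$. We claim no rate or generalization bound in this setting.

## 7 Conclusion

Under unknown linear noise, four LFs give clean-label rates for every distribution over structured labels, and three do not. The powers of $q$ and $L$ in our bounds are probably not optimal. Generalization guarantees on arbitrary manifolds remain open.

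# Appendix

After a glossary, we prove the results in the order in which they were stated.

## A Glossary

| Symbol | Meaning |
|---|---|
| $N,\ q$ | number of parts, values per part |
| $\phi_a,\ \psi_a$ | embedding of LF $a$, its mean given $Z$ |
| $v,\ \mu$ | vote of the fourth LF, its mean given $Z$ |
| $s_c,\ \tilde y_c$ | true part indicator, its pseudolabel |
| $h_{ca},\ g_{ca}$ | decoder, its mean given $Z$ |
| $L,\ \gamma$ | conditioning bound, vote margin |
| $\eta,\ \beta$ | moment error, pseudolabel bias |

## B Proofs for Noise Recovery

Define
$$\eta=\sup\Big|(\hat{\mathbb E}-\mathbb E)\Big[t\prod_{a=1}^3\langle u_a,\phi_a\rangle\Big]\Big|,$$
where the supremum is over $t\in\{1,v_1,\dots,v_q\}$ and $\|u_a\|_*\le1$. Taking $u_a=w_0$ shows that $\eta$ also controls moments with fewer factors.

By multilinearity, the supremum is attained at vertices of the dual ball, of which there are $2d$ or $2^d$. Each product lies in $[-1,1]$, so Hoeffding's maximal inequality gives
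$$\mathbb E\eta\le\sqrt{6D/n}. \tag{3}$$
Below, the training sample is fixed and expectations refer to a fresh point. Put $\Sigma_{ab}=\mathbb E[\psi_a\psi_b^\top]$.

**Lemma 1.** *For all $a,b$ and all $G\in\mathcal G$, we have $|\langle G,\hat\Sigma_{ab}-\Sigma_{ab}\rangle|\le18L^2\eta$.*

*Proof.* By (2), it suffices to bound $|u^\top(\hat\Sigma_{ab}-\Sigma_{ab})u'|$ by $9L^2\eta$ for $\|u\|_*,\|u'\|_*\le1$. For $a\neq b$, conditional independence gives the bound $\eta$.

For the diagonal blocks, the objective in Step 1 is within $2(1+L)\eta\le4L\eta$ of its population version, uniformly in $T$. The population objective vanishes at $T_{ab}$, so it is at most $8L\eta$ at $\hat T_a$. Put $r=\psi_a-\hat T_a\psi_b$. Since $\langle u,\psi_a\rangle=\langle T_{ab'}^\top u,\psi_{b'}\rangle$ and $\|T_{ab'}^\top u\|_*\le L$,
$$\big|\mathbb E[\langle u,\psi_a\rangle\langle u',r\rangle]\big|\le8L^2\eta .$$
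Finally,
$$u^\top(\hat\Sigma_{aa}-\Sigma_{aa})u'=(\hat{\mathbb E}-\mathbb E)\big[\langle u,\phi_a\rangle\langle\hat T_a^\top u',\phi_b\rangle\big]-\mathbb E[\langle u,\psi_a\rangle\langle u',r\rangle],$$
and the first term is at most $L\eta$ in absolute value. ∎

Let $\Omega$ be $\hat\Omega$ with $\hat{\mathbb E},\hat\Sigma$ replaced by $\mathbb E,\Sigma$. For a feasible point, put $g_{ca}=\langle w_{ca},\psi_a\rangle$ and $e_{ca}=g_{ca}-s_c$.

**Lemma 2.** *The point $w_c=w_c^*$, $G^c=w_c^*w_c^{*\top}$ is feasible and has value $\Omega^*=-\mathbb E\mu_{Y_p}$. Every feasible point satisfies*
$$\Omega-\Omega^*\ge\frac\gamma8\sum_{c,a}\mathbb E\,e_{ca}^2 .$$

*Proof.* Define the $3\times3$ matrix $\Gamma^c$ by $\Gamma^c_{ab}=\psi_a^\top G^c_{ab}\psi_b$. The semidefinite constraint gives $\Gamma^c\succeq g_cg_c^\top$. Hence
$$V^c:=\Gamma^c-g_cg_c^\top+e_ce_c^\top\succeq e_ce_c^\top,\qquad V^c_{ab}=\Gamma^c_{ab}-s_c(g_{ca}+g_{cb})+s_c .$$
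The third term of $\Omega$ equals $\mathbb E\sum_c\sum_{a<b}\delta^c_{ab}$, where
$$\delta^c_{ab}=\Gamma^c_{aa}+\Gamma^c_{bb}-2\Gamma^c_{ab}=V^c_{aa}+V^c_{bb}-2V^c_{ab}\ge(e_{ca}-e_{cb})^2 .$$
Put $\bar g_c=(g_{c1}+g_{c2})/2$ and $b_c=\mathbb E[B_c\mid Z]=\Gamma^c_{12}-\bar g_c$. The stated point is feasible by (2) and Assumption 2. At that point $\Gamma^c_{ab}=g_{ca}=s_c$, so $b_c=\delta^c_{ab}=0$, which proves the first claim.

For a general feasible point, set
$$\Delta_c=\mu_{Y_p}-\mu_c+\gamma(s_c-\tfrac12).$$
Assumption 3 gives $\gamma/2\le\Delta_c\le1$. Checking the cases $s_c=0$ and $s_c=1$ shows that
$$V^c_{12}-b_c=(1-2s_c)(\bar g_c-s_c),\qquad \Delta_c(1-2s_c)=\mu_{Y_p}-\tfrac\gamma2-\mu_c .$$
Since $\sum_c\bar g_c=\sum_cs_c=1$, we obtain
$$\sum_c\Delta_c(V^c_{12}-b_c)=\mu_{Y_p}-\sum_c\mu_c\bar g_c . \tag{4}$$
The expectation of the right side is the first term of $\Omega$ minus $\Omega^*$.

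Next, since $\sum_{c'}\mu_{c'}=1$, we can write $\Delta_c=\sum_{c'}\mu_{c'}\langle u_{cc'},\psi_3\rangle$ with
$$u_{cc'}=w^*_{c'3}+\gamma w^*_{c3}-\big(\mathbf 1\{c=c'\}+\tfrac\gamma2\big)w_0,\qquad\|u_{cc'}\|_*\le4L .$$
The independence of all four LFs now gives
$$\mathbb E[\Delta_cb_c]=\sum_{c'}\big\langle u_{cc'},\mathbb E[v_{c'}B_c\phi_3]\big\rangle\le4L\sum_{c'}\big\|\mathbb E[v_{c'}B_c\phi_3]\big\|. \tag{5}$$
Combining (4) and (5),
$$\Omega-\Omega^*\ge\mathbb E\sum_c\big(\Delta_cV^c_{12}+\delta^c_{12}+\delta^c_{13}+\delta^c_{23}\big).$$

Drop the index $c$. We have
$$\Delta V_{12}=\tfrac\Delta2(V_{11}+V_{22}-\delta_{12})\ge\tfrac\gamma4(e_1^2+e_2^2)-\delta_{12}.$$
Each summand is therefore at least $\frac\gamma4(e_1^2+e_2^2)+(e_3-e_1)^2+(e_3-e_2)^2$. The lemma follows from $e_3^2\le e_1^2+e_2^2+(e_3-e_1)^2+(e_3-e_2)^2$. ∎

**Proof of Theorem 1.** By (2) and Lemma 1, the three terms of the objective satisfy, uniformly over feasible points,
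$$|\hat\Omega-\Omega|\le qL\eta+4Lq^2(2L^2+L)\eta+216qL^4\eta\le229q^2L^4\eta .$$
The empirical minimizer thus has $\Omega-\Omega^*\le458q^2L^4\eta$. By Lemma 2,
$$\sum_{c,a}\mathbb E\,e_{ca}^2\le Cq^2L^4\eta/\gamma .$$

The polynomial in Step 3 is multilinear, so its conditional mean is obtained by substituting $g_{ca}=s_c+e_{ca}$. For $s_c\in\{0,1\}$ the linear terms cancel:
$$\mathbb E[\tilde y_c\mid Z]-s_c=(1-2s_c)(e_{c1}e_{c2}+e_{c1}e_{c3}+e_{c2}e_{c3})-2e_{c1}e_{c2}e_{c3}.$$
Since $|e_{ca}|\le L+1$, this is at most $3L\sum_ae_{ca}^2$ in absolute value. Hence $\beta\le Cq^2L^5\eta/\gamma$, and (3) gives the bias bound. The bound $|\tilde y_c|\le5L^3$ follows from $|h_{ca}|\le L$.

Both optimization steps are semidefinite programs of polynomial size. Their feasible sets are bounded and have explicit relative interior points: $T=0$ in Step 1, and $w_{ca}=w_0/q$, $G^c=w_cw_c^\top+\mathbf I/(4d)$ in Step 2. The ellipsoid method therefore finds feasible points within $1/n$ of optimal in polynomial time. This only replaces $\eta$ by $\eta+1/n$ above. ∎

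### B.1 Proof of Corollary 1

Parts (a)–(c) use one observation. Suppose that

- $\psi_a=A_a\phi(Y)$, with $\|A_a\|\le1$, $\|A_a^{-1}\|\le L$ and $A_a^\top w_0=w_0$;
- $s_c=\langle u_c,\phi(Y)\rangle$, with $\|u_c\|_*\le1$ and $\sum_cu_c=w_0$.

Then Assumption 2 holds with $T_{ab}=A_aA_b^{-1}$ and $w^*_{ca}=A_a^{-\top}u_c$.

**(a)** Use $\phi(\lambda)=(1,\lambda)$ with the $\ell_\infty$ norm. The relevant matrix is $\begin{pmatrix}1&0\\ b_a&A_a\end{pmatrix}$. Maximizing and minimizing the hypothesis over $y$ shows that its rows have $\ell_1$ norm at most one and are diagonally dominant with margin $\gamma$. Looking at the largest coordinate of a vector shows that its inverse has norm at most $1/\gamma$. So $L=1/\gamma$, and coordinate $p$ of $\lambda_4$ is a vote with margin $\gamma$.

**(b)** View a ranking as a map from items to positions. Then $\lambda=\sigma\circ Y$ with $P(\sigma)\propto t^{|\sigma|}$, where $t=e^{-\theta}$ and $|\sigma|$ counts inversions. For the part $\{i,j\}$, use the one-hot encoding of $(\lambda(i),\lambda(j))$, so that $d=\rho(\rho-1)$. The matrix $A$ is the column-stochastic transition matrix of $(x,x')\mapsto(\sigma(x),\sigma(x'))$. Lemma 3 below bounds its inverse.

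Swapping an inverted pair lowers $|\sigma|$ by at least one. A wrong comparison is therefore at most $t$ times as likely as a right one, and $\gamma\ge(1-t)/(1+t)$.

**(c)** Use one-hot embeddings. The determinant of $(e^{-\theta d^2_{\mathcal Y}(y,y')})_{y,y'}$ is a finite sum of real exponentials in $\theta$, and it tends to one as $\theta\to\infty$. It therefore has finitely many zeros. Each LF has its unique mode at $Y$, which gives Assumption 3.

**(d)** Let $\phi$ list the constant one and all coordinates of all candidates divided by $L_0$, with the $\ell_\infty$ norm. Then $T_{ab}=\mathbf I$. For $c<q$, let $w^*_{ca}$ be $L_0$ times the basis vector of the correct coordinate. Put $w^*_{qa}=w_0-\sum_{c<q}w^*_{ca}$. ∎

**Lemma 3.** *In case (b), $\|A^{-1}\|_{1\to1}\le\Lambda(t)^4$ for every $\rho$, where $\Lambda$ is finite and increasing on $(0,1)$.*

Invertibility is known from [Zag92], and identity (6) below appears in [BS94]. We need a bound that is uniform in $\rho$.

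*Proof.* Work in the group algebra of $S_r$ with the $\ell_1$ norm, which is submultiplicative. Let $S$ be the set of adjacent transpositions. For $J\subseteq S$, let $\alpha_J=\sum t^{|\sigma|}\sigma$, summed over the subgroup generated by $J$. Write $\alpha_r=\alpha_S$, so that $\|\alpha_r\|=\prod_{i\le r}\frac{1-t^i}{1-t}$. The symbol $\otimes$ places permutations on consecutive blocks.

Every permutation is uniquely an element of that subgroup times a permutation with no left descent in $J$, and the lengths add. Hence $\alpha_r=\alpha_J\beta_J$, where $\beta_J$ sums $t^{|\sigma|}\sigma$ over the latter permutations. All coefficients are nonnegative, so $\|\beta_J\|=\|\alpha_r\|/\|\alpha_J\|$. Only the reversal $\omega$ has every descent, so inclusion–exclusion gives
$$\sum_{J\subseteq S}(-1)^{|J|}\beta_J=t^{\binom r2}\omega. \tag{6}$$
For $r\ge2$, the element $t^{\binom r2}\omega\pm1$ is invertible. Since $\beta_S=1$, and $\beta_J=\alpha_J^{-1}\alpha_r$ for $J\ne S$ by induction, (6) shows that $\alpha_r$ is invertible.

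Put $Q_r=\sum_J(-1)^{|S\setminus J|}\alpha_J^{-1}$. By (6), $Q_r=\pm t^{\binom r2}\omega\alpha_r^{-1}$. Möbius inversion gives
$$\alpha_r^{-1}=\sum Q_{r_1}\otimes\dots\otimes Q_{r_k}, \tag{7}$$
summed over all compositions $(r_1,\dots,r_k)$ of $r$. Let $a_r=\|\alpha_r^{-1}\|$, so that $a_1=1$ and $\|Q_r\|=t^{\binom r2}a_r$. Grouping (7) by the first block gives $(1-t)a_r\le\sum_{j=1}^{r-1}a_ja_{r-j}$ for $r\ge2$. Comparison with the Catalan recursion yields $a_r\le(4/(1-t))^r$.

Now group (7) by the block, if any, that straddles positions $j$ and $j+1$:
$$\alpha_r^{-1}=\alpha_j^{-1}\otimes\alpha_{r-j}^{-1}+\sum_{i=1}^{j}\sum_{i'=1}^{r-j}\alpha_{j-i}^{-1}\otimes Q_{i+i'}\otimes\alpha_{r-j-i'}^{-1}.$$
Multiply on the right by $\alpha_j\otimes\alpha_{r-j}$. The element $(\alpha_{j-i}^{-1}\otimes1)\alpha_j$ has the form $\beta_J$, so its norm is at most $(1-t)^{-i}$. The same holds on the other side with $i'$. Thus
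$$\|\alpha_r^{-1}(\alpha_j\otimes\alpha_{r-j})\|\le1+\sum_{k\ge2}k\,t^{\binom k2}\Big(\frac4{(1-t)^2}\Big)^k<\infty .$$

Let $\bar\alpha_J=\alpha_J/\|\alpha_J\|$. Normalizing multiplies this bound by
$$\frac{\|\alpha_r\|}{\|\alpha_j\|\|\alpha_{r-j}\|}\le\prod_{i\ge1}(1-t^i)^{-1}.$$
Call the resulting bound $\Lambda(t)$. Applying it within one block gives $\|\bar\alpha_J^{-1}\bar\alpha_{J'}\|\le\Lambda(t)$ whenever $J'$ is $J$ with one generator removed.

Finally, take $r=\rho$ and fix positions $x,x'$. Obtain $J$ from $S$ by removing the at most four generators that move them. Then $\bar\alpha_J$ fixes the basis vector $\mathbf e_{x,x'}$, and $A$ is the action of $\bar\alpha_S$. Telescoping gives
$$\|A^{-1}\mathbf e_{x,x'}\|_1\le\|\bar\alpha_S^{-1}\bar\alpha_J\|\le\Lambda(t)^4. \qquad∎$$

## C Proofs for Generalization Error

**Proof of Theorem 2.** Condition on the first sample, and let $\beta_p$ be the bias for part $p$.

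**(a)** Put $\tilde R(f)=\mathbb E\tilde\ell(f(X))$. Since $Z$ determines $X$, every $f$ satisfies
$$|\tilde R(f)-R(f)|\le\frac1N\sum_p\beta_p.$$
By symmetrization, the expected excess $\tilde R$-risk of the empirical minimizer is at most
$$2\,\mathbb E\sup_{f}\frac1n\sum_i\sigma_i\tilde\ell_i(f(X_i)).$$
Split this supremum over $(p,c)$. The contraction principle removes each multiplier $\tilde y_{pc,i}$ at the cost of a factor $5L^3$, which gives $10qL^3\mathfrak R_n(\mathcal F)$. Averaging over the first sample proves (a).

**(b)** Let $\pi_{pc}(x)=P(Y_p=c\mid X=x)$ and $\hat\pi_{pc}(x)=\sum_i\alpha_i(x)\tilde y_{pc,i}$. The estimator minimizes the conditional risk with $\hat\pi$ in place of $\pi$, so
$$R(\hat f_{\rm ker})-R^*\le\frac1N\sum_{p,c}\mathbb E_X|\hat\pi_{pc}-\pi_{pc}| .$$
Fix $p,c$ and put $m(X)=\mathbb E[\tilde y\mid X]$. The function $\hat\pi$ is the ridge regression fit with penalty $\sqrt n\|\cdot\|^2$.

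We use the leave-one-out argument of [Zha03]. Fit the same regression to $n+1$ points. By the Sherman–Morrison formula, each leave-one-out residual is at most $1+n^{-1/2}$ times the corresponding fitted residual in absolute value. The squared fitted residuals sum to at most $\sum_i(\pi(x_i)-\tilde y_i)^2+\sqrt nH^2$. Exchangeability therefore gives
$$\mathbb E(\hat\pi-\tilde y)^2\le(1+n^{-1/2})^2\big(\mathbb E(\pi-\tilde y)^2+H^2n^{-1/2}\big).$$
Subtracting $\mathbb E(m-\tilde y)^2$ from both sides,
$$\mathbb E(\hat\pi-m)^2\le\|\pi-m\|_2^2+C(L^6+H^2)n^{-1/2}.$$
Thus $\mathbb E|\hat\pi-\pi|\le2\|\pi-m\|_2+C(L^3+H)n^{-1/4}$.

We have $|\pi_{pc}-m_{pc}|\le6L^3$ and $\sum_c\mathbb E|\pi_{pc}-m_{pc}|\le\beta_p$. By Cauchy–Schwarz, $\sum_c\|\pi_{pc}-m_{pc}\|_2\le\sqrt{6qL^3\beta_p}$. Averaging and applying Jensen's inequality completes the proof. ∎

## D Proofs for the Lower Bounds

In this section $X$ is constant.

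**Proof of Theorem 3.** In both models $P(Y_2=1)=35/99$. Put $\kappa=\frac16+\frac12Y_2\in\{\frac23,-\frac13\}$. Direct calculation gives
$$\mathbb E\kappa=\tfrac2{99},\qquad\mathbb E[\kappa(4-\kappa^2)]=\tfrac{35}{99}\cdot\tfrac{64}{27}-\tfrac{64}{99}\cdot\tfrac{35}{27}=0 .$$
Given $Y$, each LF independently outputs $z\in\{\pm1\}^2$ with probability $\frac14\big(1+\frac13(z_1g+z_2Y_2)\big)$, where

- in model A, $g=Y_1+\kappa$ and $\mathbb E[Y_1\mid Y_2]=-\kappa/2$;
- in model B, $g=Y_1$ and $\mathbb E[Y_1\mid Y_2]=\kappa/2$.

These probabilities are valid because $|g|\le5/3$. The conditional mean of each LF is $(g,Y_2)/3$, which is affine in $Y$ and has margin at least $1/9$.

The joint law of three LFs depends only on the moments of $(g,Y_2)$ of total degree at most three. In both models, $\mathbb E[g\mid Y_2]=\kappa/2$ and $\mathbb E[g^2\mid Y_2]=1$. This matches every such moment except $\mathbb Eg^3$. In model B, $g^3=g$. In model A, $\mathbb E[g^3-g\mid Y_2]=\kappa(4-\kappa^2)/2$, which has mean zero. The observed laws are therefore identical.

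However, $\mathbb EY_1=-1/99$ in A and $\mathbb EY_1=1/99$ in B. The optimal first bits differ, and the wrong choice costs $1/198$ in normalized Hamming loss. In one of the models, the learner makes that choice with probability at least $1/2$. ∎

**Proof of Theorem 4.** We use moment matching with a reweighting as in [WY16].

*The models.* Let $d=2(J+1)$ and $Z=(j,Y)$, with a block index $j\in\{0,\dots,J\}$ and $Y\in\{0,1\}$. LF $a$ outputs $(j,b_a)$ with $b_a\in\{\pm1\}$. In block $j\ge1$,
$$Y\sim\mathrm{Bernoulli}(p_j),\qquad\mathbb E[b_a\mid Z]=-\tfrac12+\kappa_j(Y-p_j),$$
where $p_j\le1/5$ and $\kappa_j\in[1,5/4]$. In block $0$, the channel has means $\pm1/2$ and $Y=1$ always.

The vote $b_4$ has margin at least $1/4$. The channel matrix is block diagonal, with stochastic $2\times2$ blocks of determinant at least $1/2$. The observation in Appendix B.1, applied to the one-hot encoding of $Z$, gives $L=4$.

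Let $P_{p,\kappa}$ be the law of $(b_1,\dots,b_4)$ within a block, and let $P_0$ be its value at $p=0$. With $\chi(b)=b/(1-b/2)$, we have $P_{p,\kappa}/P_0=1+U_{p,\kappa}$, where
$$U_{p,\kappa}=\sum_{I\subseteq[4],\,|I|\ge2}\kappa^{|I|}\,\mathbb E(Y-p)^{|I|}\prod_{a\in I}\chi(b_a).$$
This is a polynomial of degree at most four in each of $p$ and $\kappa$, and it is divisible by $p\kappa$. It has mean zero under $P_0$, and $|U|\le C_0p$ for an absolute constant $C_0$.

*The priors.* Put $k=\lceil16\log_2J\rceil$ and $\tau=c_0\sqrt{J/n}$, where $c_0=\min\{1/5,\,1/(2C_0)\}$. For $1\le i\le k$, let
$$x_i=\tau i^2/k^2,\qquad a_i=2(-1)^{i+1}\binom{2k}{k+i}\Big/\binom{2k}k .$$
The $2k$-th difference of a polynomial of degree below $2k$ vanishes. Hence $\sum_ia_if(x_i)=f(0)$ whenever $\deg f<k$. Also fix five nodes $x'_l\in[1,5/4]$, with Lagrange weights $a'_l$ such that $\sum_la'_lf(x'_l)=f(0)$ whenever $\deg f\le4$.

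Let $\sigma$ be the signed measure with mass $\zeta a_ia'_l/x_i$ at $(p,\kappa)=(x_i,x'_l)$. Since $|a_i|\le2$ and $\sum i^{-2}<\infty$, we can take $\zeta=c_1\tau/k^2$, with $c_1>0$ absolute, so that $|\sigma|$ has mass at most one. Complete the positive and negative parts of $\sigma$ to probability measures $\Pi_\pm$ by adding mass at $p=0$.

The means of $p$ under these priors differ by $\zeta$. On the other hand, a product $F$ of $r$ values of $U$ has the same mean under both priors when $1\le r\le k/4$. Indeed, $F/p$ has degree below $k$ in $p$, so
$$\int F\,d\sigma=\zeta\sum_la'_l\,(F/p)(0,x'_l).$$
For $r\ge2$, every summand is zero. For $r=1$, the sum is zero because $F/p$ has degree at most four in $\kappa$ and is divisible by $\kappa$.

Draw the pairs $(p_j,\kappa_j)$ independently from $\Pi_+$, or independently from $\Pi_-$. Let $\bar p$ be the average of the two prior means of $p$, and put $\omega=1/(2-2\bar p)$. In both cases, give block $0$ probability $1-\omega$ and every other block probability $\omega/J$.

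*Indistinguishability.* Condition on the block indices, and let block $j$ contain $n_j$ samples. Expand its likelihood ratio $\prod_i(1+U)$ over subsets of these samples. Terms from different subsets are orthogonal under $P_0^{\otimes n_j}$. The difference between the two averaged likelihood ratios therefore has squared $L^2$ norm at most
$$\sum_{r>k/4}\binom{n_j}r(C_0\tau)^{2r}.$$
Since $\mathbb E\binom{n_j}r\le(n/J)^r$, the expectation of this sum is at most $2\cdot2^{-k/4}$. Summing over blocks, the two laws of the data have total variation distance at most $J2^{-k/8}\le1/J$.

*Separation.* We have $P(Y=1)=\frac12+\omega(\frac1J\sum_jp_j-\bar p)$. By Chebyshev's inequality, $\frac1J\sum_jp_j$ is within $\zeta/4$ of $\bar p\pm\zeta/2$ with probability $1-O(k^4/J)$. On these events, the optimal predictions under the two priors differ, and an error costs at least $\zeta/4$. For large $J$, under one of the priors the learner pays this cost with probability at least $1/4$. Some model therefore has expected excess risk at least $\zeta/16$. ∎

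**Proof of Proposition 1.** Each LF outputs $(v,b)\in\{\pm1\}^2$. Define the distributions $u_\pm=\frac14(1\pm v/2)$ and $u_0=\frac14(1+b)$. The first model has two kinds of latent state.

- For each $\xi\in\{\pm1\}^m$ with $\prod_a\xi_a=1$, there is a state of weight $2^{1-m}\prod_a(1+\xi_a/4)$. In it, $Y=1$ and $\lambda_a\sim(u_++\xi_au_0/4)/(1+\xi_a/4)$.
- One further state has weight $1$. In it, $Y=-1$ and $\lambda_a\sim u_-$.

Normalize the weights to sum to one. In every state $Y\,\mathbb E[v\mid Z]\ge2/5$ and $\mathbb E[2v+b\mid Z]=Y$. This gives the vote and the decoder, with $\phi=(1,v,b)$.

Averaging over $\xi$ removes every nonempty proper subproduct of the signs. The observed law is thus proportional to
$$u_+^{\otimes m}+u_-^{\otimes m}+4^{-m}u_0^{\otimes m}.$$
Negating $Y$ and every $v$ gives a second model with the same observed law. The two models have $\mathbb EY=\pm4^{-m}/(2+4^{-m})$, and we conclude as in Theorem 3. ∎

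## E Proofs for Continuous Label Spaces

**Proof of Theorem 5.** Put $u_y=d^2_{\mathcal Y}(\cdot,y)$. The joint density of the LFs is the continuous function
$$F(z_1,\dots,z_4)=\int\prod_ae^{-\theta_au_y(z_a)}\,\nu(dy),$$
where the finite measure $\nu$ is the prior divided by the four normalizing functions.

*Merging two arguments.* Consider any function $H(z,z')=\int f(u_y(z))g(u_y(z'))\,\nu'(dy)$, with $f,g$ smooth and $\nu'$ a finite signed measure. Off the cut locus of $y$, which has volume zero, $u_y$ is smooth and $|\nabla u_y|^2=4u_y$. By Fubini's theorem, for almost every $z$ this holds at $z$ for $|\nu'|$-almost every $y$.

At such a point $z$, take an orthonormal tangent basis $(e_i)$ and put $z^h_i=\exp_z(he_i)$. The functions $u_y$ are uniformly Lipschitz, so dominated convergence gives
$$\lim_{h\to0}\sum_i\frac{H(z_i^h,z_i^h)-H(z_i^h,z)-H(z,z_i^h)+H(z,z)}{h^2}=4\int u_y(z)f'(u_y(z))g'(u_y(z))\,\nu'(dy).$$
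The right side is continuous in $z$, so $H$ determines it everywhere. We call this operation *merging* the two arguments. Its output has the same integral form, so it can be repeated.

*Identification.* Put $A_j=\int u_y(z)^je^{-(\theta_1+\dots+\theta_4)u_y(z)}\nu(dy)$. We apply three sequences of merges to $F$, each time setting all remaining arguments equal to $z$.

- Merging $z_a$ with $z_b$ gives $M_{ab}=4\theta_a\theta_bA_1$.
- Merging $z_1$ with $z_2$, and then the result with $z_3$, gives $M_{12,3}=16\theta_1\theta_2\theta_3\big((\theta_1+\theta_2)A_2-A_1\big)$.
- Merging $z_1$ with $z_2$, and $z_3$ with $z_4$, gives $M_{12,34}=16\theta_1\theta_2\theta_3\theta_4A_2$.

All of these are determined by $F$. Moreover, $A_1>0$ at every point $z$ with at most one exception. Wherever $A_1>0$,
$$\theta_3=\frac1{4M_{12}}\Big(\frac{M_{13}+M_{23}}{M_{34}}\,M_{12,34}-M_{12,3}\Big).$$
Permuting the indices gives the other three parameters.

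*Consistency.* Let $P_{\theta,\pi}$ be the law of the LFs under the prior $\pi$. Choose $(\hat\theta,\hat\pi)$ to minimize the Wasserstein distance between $P_{\theta,\pi}$ and the empirical law. With the weak topology on priors, the parameter set is compact and $(\theta,\pi)\mapsto P_{\theta,\pi}$ is continuous. The empirical law converges almost surely, so every limit point of $(\hat\theta,\hat\pi)$ generates the true law. Identification then gives $\hat\theta\to\theta$ almost surely. ∎
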